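# An Optimal Randomized Exchange Method for Nonconvex Lipschitz Strongly Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium problems (EPs) with no convexity assumption on the bifunction or the feasible set, such as those that arise in Augmented Lagrangian methods for quasi-equilibrium problems (QEPs). We ask how many global minimizations are needed to solve one of them. For Lipschitz, strongly pseudomonotone bifunctions on compact subsets of $\mathbb{R}^n$, with fixed constants and diameter, we give a randomized method that finds an $\epsilon$-solution, or proves that no solution exists, after an expected $O(n\log(1/\epsilon))$ mixed-integer global minimizations. This order is optimal in an oracle model that allows arbitrary global minimizations built from local values of the bifunction and charges one unit per optimized point. In the same model, the cost is at least of order $(c/\epsilon)^{n/2}$ for deterministic methods, and of order $(c/\epsilon)^n$ for randomized methods on merely monotone problems. Even for smooth, strongly $\nabla_{xy}$-monotone bifunctions on a polytope, deterministic methods need exponentially many steps in $n$, as do all methods that access $f$ only through its sections $f(x,\cdot)$. Finally, we extend the method to two classes of nonconvex QEPs.

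**Keywords:** Equilibrium problems; Quasi-equilibrium problems; Nonconvex bifunctions; Exchange methods; Oracle complexity.

## 1 Introduction

Let $X\subset\mathbb{R}^n$ be nonempty and compact, and let $f$ be a bifunction with $f(x,x)=0$. We consider the problem

$$\text{find } x\in X \text{ such that } f(x,y)\ge 0,\ \forall\, y\in X. \tag{EP}$$

A point $x\in X$ is an *$\epsilon$-solution* if $f(x,y)\ge-\epsilon$ for all $y\in X$. When the set depends on the point, one obtains the problem

$$\text{find } x\in K(x) \text{ such that } f(x,y)\ge 0,\ \forall\, y\in K(x). \tag{QEP}$$

Bueno, Haeser, Lara and Rojas [4] proposed an Augmented Lagrangian method for (QEP) which, unusually, does not require $f(x,\cdot)$ to be convex. They point out that the difficulty caused by nonconvexity then moves into the subproblems. They also give conditions under which these subproblems are monotone or pseudomonotone EPs, mostly by checking $\nabla_{xy}$-monotonicity. However, the usual methods for monotone EPs need convexity of $f(x,\cdot)$ or a substitute such as strong quasiconvexity [6, 11]. This leaves a basic question: *does monotonicity help to solve an equilibrium problem when there is no convexity at all?*

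Global minimization cannot be avoided here. Testing a candidate $x$ already means minimizing $f(x,\cdot)$ globally, and $f(x,y)=u(y)-u(x)-\|x-y\|^2$ is strongly monotone for every function $u$. But (EP) is a max–min problem, and a grid search spends $(C/\epsilon)^n$ minimizations on it. We therefore count global minimizations.

Several earlier works use this kind of oracle. Exchange methods go back to Blankenship and Falk [3], and constraint generation was applied to nonconvex equilibria in [8]. For zero-sum games, the double oracle method can take exponentially many steps [16], and best-response oracles alone are insufficient [9]. With random linear perturbations, approximate mixed equilibria of nonconvex zero-sum games can be found with $\mathrm{poly}(n,1/\epsilon)$ minimizations [1, 14]. Applied to the skew-symmetric part of $f$, this gives a bound polynomial in $1/\epsilon$ for strongly monotone EPs that have a solution.

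The closest ideas come from complexity theory. The winner of an exponentially large tournament can be found with randomness and an NP oracle, by repeatedly sampling among the undefeated players. This follows from Cai's theorem [5], as observed in [7]; see [10, 12] for linear orders. Our method adapts this idea, together with hashing in the manner of [15], to continuous problems.

For Lipschitz bifunctions on the unit ball, with suitable fixed constants and small $\epsilon$, we prove the following bounds on the cost of an $\epsilon$-solution in the oracle model of Definition 4.1.

| Bifunction | Method | Cost |
|---|---|---|
| strongly monotone or strongly pseudomonotone | randomized | $\Theta(n\log(1/\epsilon))$ |
| strongly monotone | deterministic | at least $(9\epsilon)^{-n/2}-1$ |
| monotone | randomized | at least $\frac14(3\epsilon)^{-n}-2$ |

The order in the first row is that of the number of cuts needed in convex minimization [13]. The upper bound holds on any compact set, uses one minimization per iteration and tolerates errors in the generated constraints. Its subproblems have $n+1$ integer variables, so they are more involved than those of [1, 14].

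The exponential gap does not come from nonsmoothness. We embed arbitrary tournaments with exponentially many players into smooth, strongly $\nabla_{xy}$-monotone bifunctions on a polytope, with dimension-free constants. At fixed accuracy, this class costs $\Theta(n)$ with randomization and $e^{\Omega(n)}$ without it. Best-response, explicit proximal and extragradient schemes need $e^{\Omega(n)}$ steps on it, even if they are randomized and solve their subproblems globally.

Section 2 collects definitions and two combinatorial tools. Section 3 presents the method, and Section 4 proves the lower bounds. Section 5 treats QEPs whose infeasibility measure is pseudomonotone, and QEPs whose constraints move through few parameters.

## 2 Preliminaries

Norms are Euclidean, $a_+=\max\{0,a\}$ componentwise, and $[N]=\{1,\dots,N\}$. A bifunction is *$\ell$-Lipschitz* if it is so in each argument separately.

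**Definition 2.1.** *Let $\gamma>0$. The bifunction $f$ is called, on $X$,*

(a) *monotone if $f(x,y)+f(y,x)\le0$, and $\gamma$-strongly monotone if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$;*

(b) *pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$, and $\gamma$-strongly pseudomonotone if it implies $f(y,x)\le-\gamma\|x-y\|^2$;*

(c) *$\gamma$-strongly $\nabla_{xy}$-monotone if $\langle\nabla_xf(x,y)-\nabla_xf(x,z),y-z\rangle\ge\gamma\|y-z\|^2$.*

*In each case $x,y,z$ range over $X$.*

See [2] for a comparison of such notions. For smooth $f$ and $\xi\in\mathbb{R}^n$, write

$$D_\xi f(x,y)=\partial_s\partial_t f(x+s\xi,y+t\xi)\big|_{s=t=0}.$$

Suppose that $X$ is convex and $D_\xi f\ge\gamma\|\xi\|^2$ on $X\times X$ for all $\xi$. Integrating once gives (c), and integrating twice gives $\gamma$-strong monotonicity. Terms that depend on only one argument do not affect $D_\xi f$.

Our upper bound needs an inequality only at the solution.

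**Definition 2.2.** *A solution $x^*$ of (EP) is $\gamma$-dominant if*
$$f(x^*,y)-f(y,x^*)\ge\gamma\|y-x^*\|^2,\quad\forall\,y\in X.$$

There is at most one such solution. If $f$ is $\gamma$-strongly pseudomonotone, and in particular if it is $\gamma$-strongly monotone, every solution is $\gamma$-dominant. The same is true if $f$ is pseudomonotone and $f(x^*,y)\ge\gamma\|y-x^*\|^2$. This covers saddle points with global quadratic growth in nonconvex–nonconcave zero-sum games.

We use Turán's theorem: a graph on $s$ vertices with no clique of size $\alpha+1$ has at most $(1-1/\alpha)s^2/2$ edges. We also use a standard consequence of pairwise independence.

**Lemma 2.1.** *Let $p$ be a prime and let $S\subset\mathbb{Z}^n$ consist of $s\le p/2$ vectors that are distinct modulo $p$. Draw $(c,c_0)$ uniformly from $\{0,\dots,p-1\}^{n+1}$ and set $h(z)=(\langle c,z\rangle+c_0)\bmod p$. Then each $z\in S$ is the unique minimizer of $h$ on $S$ with probability at least $1/(8s)$.*

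*Proof.* The values $h(z)$, $z\in S$, are uniform and pairwise independent. Let $m=\lfloor p/(2s)\rfloor\ge p/(4s)$. The event that $h(z)<m$, while $h(z')\ge m$ for all other $z'\in S$, has probability at least
$$\frac mp\Big(1-\frac{(s-1)m}{p}\Big)\ge\frac1{4s}\cdot\frac12. \qquad\square$$

## 3 A Randomized Exchange Method

We state the method for a general bifunction $L$, which will later be built from $f$.

**Assumption 3.1.** *The set $X$ is nonempty, compact and contained in a ball of radius $R>0$, and $L:X\times X\to\mathbb{R}$ is $\ell$-Lipschitz.*

**Definition 3.1.** *Given $r,\eta>0$, two points $x,y\in X$ are tied if*
$$\|x-y\|\ge r,\qquad L(x,y)\ge-3\eta,\qquad L(y,x)\ge-3\eta.$$
*The tie number $\alpha\ge1$ is the largest size of a set of pairwise tied points.*

The tie number is finite by compactness, and the method does not need to know it. Set

$$\delta=\min\Big\{R,\frac r2,\frac{\eta}{2\ell}\Big\},\qquad M=\Big(\frac{9R}{\delta}\Big)^n,\qquad Q_z=\frac{\delta}{\sqrt n}\big(z+[0,1]^n\big),\ \ z\in\mathbb{Z}^n.$$

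Each cell $Q_z$ has diameter $\delta$. Let $Z$ index the cells that meet $X$. These cells lie in a ball of radius $2R$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence $|Z|\le M$.

Fix a prime $p\ge2M$ with $O(\log M)$ digits. Corresponding coordinates of two elements of $Z$ differ by at most $2\sqrt nR/\delta+1<p$, so the elements of $Z$ are distinct modulo $p$.

Define
$$\Phi(x,y)=\min\Big\{1+\frac{L(x,y)}{\eta},\ \frac{\|x-y\|}{r}-3\Big\}.$$
Thus $\Phi(x,y)<0$ when $y$ shows that $x$ is not an $\eta$-solution for $L$, or when $x$ is close to $y$. Given points $y^1,\dots,y^{k-1}$, coefficients $(c,c_0)$ and a tolerance $\theta$, the subproblem is

$$
\begin{aligned}
P_k(\theta):\quad\min_{x,z,t}\ &\ \langle c,z\rangle+c_0-pt\\
\text{s.t. }&\ \langle c,z\rangle+c_0-pt\ge0,\quad z\in\mathbb{Z}^n,\quad t\in\mathbb{Z},\\
&\ x\in X\cap Q_z,\qquad \Phi(x,y^j)\ge-\theta,\ \ j=1,\dots,k-1.
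\end{aligned}
$$

The objective and the constraint $x\in Q_z$ are linear. For fixed $z$, the best objective value is $h(z)$.

---

**Algorithm 1** Randomized exchange method

**Step 0.** Choose $r,\eta>0$. Let $\theta_k=1/(k+1)$ for $k\ge0$, and set $k:=1$.

**Step 1.** Draw $(c,c_0)$ uniformly from $\{0,\dots,p-1\}^{n+1}$, independently of the past.

**Step 2.** Either establish that $P_k(\theta_k)$ is infeasible and STOP, or find a feasible point $(x,z,t)$ of $P_k(\theta_{k-1})$ whose value is at most the optimal value of $P_k(\theta_k)$.

**Step 3.** Set $y^k:=x$ and $k:=k+1$, and go to Step 1.

---

Solving $P_k(\theta_k)$ exactly is one way to carry out Step 2. The step also allows the constraints on $\Phi$ to be violated by $\theta_{k-1}-\theta_k$. The analysis below holds for every admissible choice of the point.

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 1 stops after producing finitely many points $y^1,\dots,y^J$. Moreover:*

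(a) *every $x\in X$ with $L(x,y)\ge-\eta$ for all $y\in X$ is within distance $3r$ of some $y^j$;*

(b) *$\mathbb{P}(J>k)\le Me^{-k/(16\alpha)}$ for all $k\ge0$, and*
$$\mathbb{E}J\le1+16\alpha\big(1+n\ln(9R/\delta)\big).$$

*Proof.* The points $y^j$ are at mutual distance at least $2r$, so the algorithm stops. When it does, every $x\in X$ satisfies $\Phi(x,y^j)<0$ for some $j$. This gives (a).

For (b), say that $z\in Z$ *eliminates* $z'\in Z$ if
$$\Phi(x,y)<-1\quad\text{for all }x\in X\cap Q_{z'},\ y\in X\cap Q_z.$$
Choose a point $x_z\in X\cap Q_z$ for each $z\in Z$. We claim that if $x_z$ and $x_{z'}$ are not tied, then one of $z,z'$ eliminates the other. If $\|x_z-x_{z'}\|<r$, all distances between the two cells are less than $r+2\delta\le2r$. Otherwise, after exchanging $z$ and $z'$ if necessary, $L(x_{z'},x_z)<-3\eta$. Then $L(x,y)<-3\eta+2\ell\delta\le-2\eta$ for all $x,y$ as above. In both cases $\Phi<-1$. In particular, each cell eliminates itself.

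Let $S_k(\theta)$ be the set of vectors $z$ that occur in feasible points of $P_k(\theta)$. It depends on $y^1,\dots,y^{k-1}$ but not on the current $(c,c_0)$. Put $s_k=|S_k(\theta_{k-1})|$ if iteration $k$ is reached, and $s_k=0$ otherwise.

Condition on the history before iteration $k$. Write $S=S_k(\theta_{k-1})$ and $S'=S_k(\theta_k)\subseteq S$, with sizes $s\ge1$ and $s'$. Since $S_{k+1}(\theta_k)\subseteq S'$, we always have $s_{k+1}\le s'$.

Apply Turán's theorem to the graph of ties on $S'$. At least $s'^2/\alpha$ ordered pairs, including the diagonal ones, are not tied. By the claim, at least $s'^2/(2\alpha)$ pairs $(z,z')\in S'\times S'$ are such that $z$ eliminates $z'$.

Suppose that $z\in S'$ is the unique minimizer of $h$ on the larger set $S$. Then the algorithm cannot stop, and it must return a cell of $S$ with value at most $h(z)$. This cell is $z$. Thus $y^k\in Q_z$, and no cell eliminated by $z$ belongs to $S_{k+1}(\theta_k)$. These events are disjoint for different $z\in S'$, and by Lemma 2.1 each has probability at least $1/(8s)$. Therefore

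$$\mathbb{E}[s_{k+1}\mid\text{history}]\le s'-\frac{s'^2}{16\alpha s}\le\Big(1-\frac1{16\alpha}\Big)s,$$

because the middle expression increases with $s'\in[0,s]$.

The event $J>k$ requires $s_{k+1}\ge1$, and $s_1\le M$. Markov's inequality gives the tail bound. Finally,
$$\mathbb{E}J\le1+\int_0^\infty\min\{1,Me^{-u/(16\alpha)}\}\,du=1+16\alpha(1+\ln M).\qquad\square$$

We can now prove the main upper bound.

**Theorem 3.2.** *Let $X$ be as in Assumption 3.1, let $f$ be $\ell$-Lipschitz on $X$, and let $\gamma>0$ and $0<\epsilon\le R$. With an expected number of*
$$O\Big(n\log\frac{\ell+2\gamma R}{\gamma\epsilon}\Big)$$
*global minimizations, one obtains either an $\ell\epsilon$-solution $\hat x$ of (EP) or a proof that there is no $\gamma$-dominant solution. If a $\gamma$-dominant solution $x^*$ exists, then $\|\hat x-x^*\|\le\epsilon$. The implied constant is absolute, and the answer is always correct.*

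*If $f$ is $\gamma$-strongly pseudomonotone, the second outcome proves that (EP) has no solution.*

*Proof.* Set
$$L(x,y)=\tfrac12\big(f(x,y)-f(y,x)-\gamma\|x-y\|^2\big).$$
This bifunction is $\ell_1$-Lipschitz with $\ell_1=\ell+2\gamma R$, and
$$L(x,y)+L(y,x)=-\gamma\|x-y\|^2. \tag{3.1}$$

Let $\nu=\ell_1/(\gamma\epsilon)$, so that $\nu\ge2R/\epsilon\ge2$. Run Algorithm 1 on $L$ with $r=\epsilon/(6\nu)$ and $\eta=\gamma r^2/7$. By (3.1) no two points are tied, so $\alpha=1$. Also $\delta=\epsilon/(504\nu^3)$, which gives $R/\delta\le252\nu^4$. Hence $\mathbb{E}J=O(n\log\nu)$.

Let $\hat x$ maximize $\min_iL(y^j,y^i)$ among the points $y^j$. Suppose that $x^*$ is a $\gamma$-dominant solution. Then $L(x^*,\cdot)\ge0$, so $\|y^{j}-x^*\|\le3r$ for some $j$, and $L(y^j,\cdot)\ge-3\ell_1r$. By the choice of $\hat x$ we have $L(\hat x,y^j)\ge-3\ell_1r$. Together with (3.1), this gives
$$-\gamma\epsilon^2=-6\ell_1r\le L(\hat x,x^*)\le-\gamma\|\hat x-x^*\|^2.$$
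Thus $\|\hat x-x^*\|\le\epsilon$, and so $f(\hat x,\cdot)\ge-\ell\epsilon$ on $X$. One more global minimization tests this last inequality. If it fails, there is no $\gamma$-dominant solution. $\square$

**Remark 3.1.** A nonconvex EP may have only approximate solutions. If $f$ is $\gamma$-strongly monotone, take $L=f$ and $r=\sqrt{7\eta/\gamma}$, so that again $\alpha=1$. Whenever an $\eta$-solution exists, one of the points $y^j$ is an $(\eta+3\ell r)$-solution.

## 4 Lower Bounds

### 4.1 The oracle model

The method knows $X$ and has unlimited computing power. The *germ* of $f$ at a point describes $f$ on arbitrarily small neighborhoods of that point. It determines the value and all existing derivatives there.

**Definition 4.1.** *A minimization query of size $q\ge1$ asks for a global minimizer over $(x^1,\dots,x^q)\in X^q$ of an objective with values in $\mathbb{R}\cup\{+\infty\}$. The objective may depend arbitrarily on $x^1,\dots,x^q$ and on the germs of $f$ at all pairs formed from these points and the points returned earlier. It must attain its minimum for each bifunction under consideration. The oracle returns a minimizer of its choice, together with those germs.*

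*A minimization method with budget $T$ makes adaptive queries of total size at most $T$ and then outputs a point of $X$.*

Constraints are expressed through the value $+\infty$, and auxiliary variables that do not enter $f$ can be minimized out. Each minimization in Theorem 3.2 is therefore a query of size one. If that method is interrupted at twice its expected cost, it succeeds with probability at least $1/2$. Global minimization of the gap function $-\min_yf(x,y)$ is not a query, since it is the problem (EP) itself.

Let $N\ge3$, and let $\mathcal{A}$ be the set of skew-symmetric $N\times N$ matrices with entries in $\{0,\pm1\}$. A *tournament* is such a matrix with no zero off the diagonal. An index $v$ is its *winner* if $A_{vj}=1$ for all $j\neq v$. Two matrices *agree on* $W\subseteq[N]$ if their principal submatrices indexed by $W$ coincide.

For an integer $\kappa\geq1$, a family $(f_A)_{A\in\mathcal{A}}$ is *$\kappa$-local* if there are sets $I(x)\subseteq[N]$, $x\in X$, of size at most $\kappa$, such that $f_A$ and $f_{A'}$ have the same germ at $(x,y)$ whenever $A$ and $A'$ agree on $I(x)\cup I(y)$. A method *finds* $v$ if its output $\hat x$ satisfies $v\in I(\hat x)$.

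Part (a) of the next lemma adapts the usual adversary argument for ordering principles.

**Lemma 4.1.** *Consider a minimization method with budget $T$ on a $\kappa$-local family, and let $w=\kappa(T+1)$.*

(a) *If it is deterministic and finds the winner of every tournament that has one, then $w\ge N$.*

(b) *If it finds the winner of every such tournament with probability at least $1/2$, then $w\ge\frac12\log_2N$.*

(c) *If, for every $A\in\mathcal{A}$ with exactly one nonnegative row, it finds the index of that row with probability at least $1/2$, then $w\ge(N-2)/4$.*

*Proof.* Regard the output as a last query of size one, whose objective is the distance to $\hat x$.

We first fix the oracle. For each query, list one minimizer for each $A\in\mathcal{A}$. On $f_A$, rank the listed tuples by objective value and then by position in the list, and return the first. This is a global minimizer.

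For a deterministic method, let $W(A)$ be the union of the sets $I(x)$ over all points returned on $f_A$. Then $|W(A)|\le w$.

(a) We maintain a set $W$, initially empty, and a tournament on $W$. Let $\mathcal{B}$ consist of all extensions of this tournament to $[N]$ in which every index outside $W$ beats every index in $W$. We ensure that all members of $\mathcal{B}$ have produced the same answers so far, and that $I(x)\subseteq W$ for all returned points.

At the next query, choose $A\in\mathcal{B}$ whose answer has the lexicographically least pair (value, position). Add the sets $I(x)$ of this answer to $W$, and use $A$ to define the tournament on the enlarged set. The new family $\mathcal{B}$ is contained in the old one. For each of its members, the chosen tuple has the same germs and value as for $A$. By minimality, it is the answer for all of them.

If $w<N$, then $W\ne[N]$ at the end. Some member of $\mathcal{B}$ has a winner outside $W$, and the method does not find it.

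For (b) and (c) we need the following fact:
$$\text{if $A$ and $A'$ agree on $W(A)$ and on $W(A')$, then }W(A)=W(A'). \tag{4.1}$$
Indeed, suppose that the two runs coincide up to some query. Each of the two tuples returned at this query has the same germs, and hence the same value, under $A$ and $A'$. Each tuple is therefore ranked no later than the other, so the answers coincide. Induction proves (4.1).

Now let $A$ be a random matrix. For each $v\in[N]$, let $A^v$ be a modification of $A$ in row and column $v$, on which the method must find $v$. Fix the random bits of the method. Suppose that $v\in W(A^v)$ and that $A$ agrees with $A^v$ on $W(A^v)$. Then $v\in W(A)$, since otherwise the two matrices would also agree on $W(A)$, contradicting (4.1).

Assume that, given $A^v$ and the random bits, agreement on $W(A^v)$ has probability at least $\beta\ge0$. Averaging over everything gives
$$w\ge\sum_v\mathbb{P}\big(v\in W(A)\big)\ge\beta\sum_v\mathbb{P}\big(v\in W(A^v)\big)\ge\frac{\beta N}2. \tag{4.2}$$

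(b) Let $A$ be a uniform tournament, and obtain $A^v$ by making $v$ the winner. We may take $\beta=2^{-w}$. Then (4.2) gives $N\le2w2^w\le4^w$.

(c) Let $m=\lfloor(N-1)/2\rfloor$, and assume $w\le m$, as otherwise there is nothing to prove. Independently for each $i$, choose $\pi(i)$ uniformly among $i+1,\dots,i+m$ modulo $N$. The pairs $\{i,\pi(i)\}$ are distinct. Put $A_{i,\pi(i)}=-1$ and $A_{\pi(i),i}=1$, with zeros elsewhere.

Obtain $A^v$ by setting the two entries of the pair $\{v,\pi(v)\}$ to zero. Row $v$ is the only nonnegative row of $A^v$, and $A^v$ is independent of $\pi(v)$. Agreement holds whenever $\pi(v)\notin W(A^v)$, so we may take $\beta=1-w/m$. Then (4.2) gives $w\ge m-w$, and hence $w\ge(N-2)/4$. $\square$

The next lemma passes from finitely many points to all of $X$.

**Lemma 4.2.** *Let $f^0$ be $\Lambda$-Lipschitz on $X$ with $f^0(x,x)=0$. Let $a_1,\dots,a_N\in X$ and $d(x)=\min_i\|x-a_i\|$. Let $V$ vanish at every $a_i$ and satisfy $V\ge2\Lambda d$ on $X$. Suppose that, for some $v$,*
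$$\min_jf^0(a_v,a_j)\ge0,\qquad\min_jf^0(a_i,a_j)<-\epsilon\quad\text{for all }i\ne v.$$
*Then $a_v$ solves (EP) for $f(x,y)=f^0(x,y)+V(y)-V(x)$, and every $\epsilon$-solution is within distance $\epsilon/\Lambda$ of $a_v$.*

*Proof.* If $a_j$ is nearest to $y$, then $f(a_v,y)\ge f^0(a_v,a_j)+\Lambda d(y)\ge0$. If $x$ is an $\epsilon$-solution and $a_i$ is nearest to $x$, then
$$-\epsilon\le f(x,a_j)\le f^0(a_i,a_j)-\Lambda d(x)\quad\text{for all }j.$$
Hence $i=v$, and taking $j=v$ gives $\Lambda d(x)\le\epsilon$. $\square$

### 4.2 Lipschitz bifunctions

**Theorem 4.1.** *Let $X$ be the unit ball and $0<\epsilon<1/9$. Consider $24$-Lipschitz bifunctions for which (EP) has a solution, and a minimization method with budget $T$.*

(a) *If the method is deterministic and returns an $\epsilon$-solution for every such bifunction that is $2$-strongly monotone, then $T+1\ge(9\epsilon)^{-n/2}$.*

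(b) *If it is randomized and does so with probability at least $1/2$, then $T+1\ge\frac n4\log_2\frac1{9\epsilon}$.*

(c) *If it returns an $\epsilon$-solution with probability at least $1/2$ for every such bifunction that is monotone, then $T+1\ge\frac14\big((3\epsilon)^{-n}-2\big)$.*

*Proof.* For (a) and (b), take a maximal $3\epsilon$-separated subset $\{a_1,\dots,a_N\}$ of the ball of radius $\sqrt\epsilon$ that contains the origin and two opposite boundary points. Then $N\ge3$, and comparing volumes gives $N\ge(9\epsilon)^{-n/2}$. Put
$$\psi_i(x)=\Big(1-\frac{\|x-a_i\|}{\epsilon}\Big)_+,\qquad f_A^0(x,y)=4\epsilon\sum_{i,j}A_{ij}\psi_i(x)\psi_j(y)-\|x-y\|^2.$$
The functions $\psi_i$ have disjoint supports, so $f^0_A$ is $8$-Lipschitz on $X$. Let $f_A$ be the bifunction of Lemma 4.2 with $\Lambda=8$ and $V=16d$. It is $24$-Lipschitz, and it is $2$-strongly monotone because $A$ is skew-symmetric. The family is $1$-local, with $I(x)=\{i:\|x-a_i\|\le\epsilon\}$.

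If $v$ is the winner of $A$, then for $j\neq v$,
$$f_A^0(a_v,a_j)=4\epsilon-\|a_v-a_j\|^2\ge0,\qquad f_A^0(a_j,a_v)\le-4\epsilon.$$
By Lemma 4.2 a solution exists, and a method that returns an $\epsilon$-solution finds $v$. Now apply Lemma 4.1(a) and (b).

For (c), take a maximal $3\epsilon$-separated subset of $X$, so that $N\ge(3\epsilon)^{-n}$, and omit the term $-\|x-y\|^2$. Then $f_A(x,y)+f_A(y,x)=0$ and $f_A^0(a_i,a_j)=4\epsilon A_{ij}$. Apply Lemmas 4.2 and 4.1(c). $\square$

Theorems 3.2 and 4.1 give the table in the introduction.

### 4.3 Smooth $\nabla_{xy}$-monotone bifunctions

The preceding construction only needs control of $f(x,y)+f(y,x)$. In contrast, $\nabla_{xy}$-monotonicity restricts the mixed second derivatives at every pair of points. It is the property verified for the penalty terms in [4, Section 5.1]. We show that it still leaves room for arbitrary tournaments. We also consider a second kind of method.

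**Definition 4.2.** *A section method with budget $T$ chooses points $x^1,\dots,x^T\in X$ adaptively and then outputs a point of $X$. After choosing $x^k$, it receives the germs of $f$ at $(x^k,y)$ for all $y\in X$.*

This includes best-response and extragradient schemes, proximal steps that minimize $f(x^k,\cdot)$ plus a regularization term, and descent on gap functions. In each case the subproblems may be solved globally. Algorithm 1 is not a section method, because it optimizes over the first argument.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$, there is a polytope $X$ in the unit ball of $\mathbb{R}^n$ with the following property. Consider the $C^\infty$ equilibrium bifunctions that*

- *are $\frac1{10}$-strongly $\nabla_{xy}$-monotone and $\frac1{10}$-strongly monotone on $X$,*
- *have first and second derivatives of norm at most $C$ on $X\times X$, and*
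- *admit a solution of (EP).*

*To return a $\frac12$-solution for each of them with probability at least $1/2$:*

(a) *a deterministic minimization method needs budget at least $e^{cn}$;*

(b) *a randomized minimization method needs budget at least $cn$;*

(c) *a section method, even a randomized one, needs budget at least $e^{cn}$.*

By Theorem 3.2, the order in (b) is attained.

*Proof.* Fix a smooth function $\chi:\mathbb{R}\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\sigma\in(0,\frac1{10}]$ be an absolute constant, to be chosen in Step 3, and let $\tau=\sigma/8$. The constants $C_0,C_1$ below depend only on $\chi$.

*Step 1: the polytope.* There are $N=\lfloor e^{\tau^2n/4}\rfloor$ unit vectors $a_i$ with $|\langle a_i,a_j\rangle|\le\tau$ for $i\ne j$. Indeed, for normalized random sign vectors, each pair fails with probability at most $2e^{-\tau^2n/2}$ by Hoeffding's inequality. Let $X$ be their convex hull. For a convex combination $x=\sum_i\lambda_ia_i$,
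$$|\langle a_i,x\rangle-\lambda_i|\le\tau(1-\lambda_i). \tag{4.3}$$

For $x,y\in X$, with weights $\lambda,\lambda'$, put
$$\zeta_i=(\langle a_i,x\rangle,\langle a_i,y\rangle)\in[-1,1]^2,\qquad E=\{i:\|\zeta_i\|\ge\sigma/2\}.$$
By (4.3), $\|\zeta_i\|\le\lambda_i+\lambda_i'+\sigma/4$. Thus $\|\zeta_i\|\le2(\lambda_i+\lambda_i')$ for $i\in E$, and
$$\sum_{i\in E}\|\zeta_i\|\le4,\qquad|E|\le8/\sigma. \tag{4.4}$$

*Step 2: the tournament term.* For $\zeta=(s,t)$, let $P(\zeta)=s\,\chi(\|\zeta\|/\sigma)$ and $Q(\zeta)=t\,\chi(\|\zeta\|/\sigma)$. Both vanish for $\|\zeta\|\le\sigma$, and they equal $s$ and $t$ for $\|\zeta\|\ge2\sigma$. By scaling, their first partial derivatives are bounded by $C_0$ and their second ones by $C_0/\sigma$. Define
$$S_A(x,y)=\sum_{i,j}A_{ij}P(\zeta_i)Q(\zeta_j).$$
Skew-symmetry gives $S_A(x,x)=0$. Write $\xi_i=\langle a_i,\xi\rangle$, and let a subscript $i$ on $P$ or $Q$ denote evaluation at $\zeta_i$. Then
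$$D_\xi S_A=\sum_{i,j}A_{ij}\Big[(\partial_{12}P_i)Q_j\,\xi_i^2+P_i(\partial_{12}Q_j)\,\xi_j^2+(\partial_1P_i\,\partial_2Q_j+\partial_2P_i\,\partial_1Q_j)\,\xi_i\xi_j\Big].$$

Let $E_2=\{i:\|\zeta_i\|>\sigma\}$ and $E_1=\{i\in E_2:\|\zeta_i\|<2\sigma\}$, and set
$$\Sigma_k=\sum_{i\in E_k}\frac{\xi_i^2}{\|\zeta_i\|},\qquad k=1,2.$$
Only indices in $E_2$ contribute to $D_\xi S_A$. The terms with both indices in $E_2\setminus E_1$ add up to $\sum A_{ij}\xi_i\xi_j=0$. By (4.4), the terms containing second derivatives have total absolute value at most $16C_0\Sigma_1$.

The remaining terms have an index in $E_1$. The Cauchy–Schwarz inequality and (4.4) give $\sum_{i\in E_k}|\xi_i|\le2\sqrt{\Sigma_k}$, so these terms have total absolute value at most $16C_0^2\sqrt{\Sigma_1\Sigma_2}$. Consequently,
$$|D_\xi S_A|\le C_1\big(\sigma^{-1/2}\Sigma_1+\sigma^{1/2}\Sigma_2\big). \tag{4.5}$$

*Step 3: a small correction restores monotonicity.* Define the smooth nonnegative function
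$$m(\zeta)=\frac{C_1}{\|\zeta\|}\,\chi\Big(\frac{2\|\zeta\|}{\sigma}\Big)\Big[\sigma^{1/2}+\sigma^{-1/2}\Big(1-\chi\Big(\frac{\|\zeta\|}{2\sigma}\Big)\Big)\Big],$$
which vanishes for $\|\zeta\|\le\sigma/2$. By (4.5), $|D_\xi S_A|\le\sum_im(\zeta_i)\xi_i^2$.

Although $m$ takes large values, its integral is small. In polar coordinates,
$$\int_{\|\zeta\|\le2}m\le2\pi C_1\big(2\sigma^{1/2}+4\sigma\cdot\sigma^{-1/2}\big)=12\pi C_1\sqrt\sigma.$$
Hence $G(s,t)=\int_0^s\!\int_0^tm$ satisfies $\partial_{12}G=m$ and $|G|\le12\pi C_1\sqrt\sigma$ on $[-1,1]^2$. It also vanishes for $\|\zeta\|\le\sigma/2$. Put
$$\varphi_A(x,y)=S_A(x,y)+\sum_iG(\zeta_i)+\tfrac1{10}\langle x,y\rangle,\qquad f_A^0(x,y)=\varphi_A(x,y)-\varphi_A(x,x).$$
Then $D_\xi f_A^0\ge\frac1{10}\|\xi\|^2$ on $X\times X$.

Let $i\ne j$ and $\beta=\langle a_i,a_j\rangle$. At the pair $(a_i,a_j)$ we have $E=\{i,j\}$, and at $(a_i,a_i)$ we have $E=\{i\}$. Therefore
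$$f_A^0(a_i,a_j)=A_{ij}(1-\beta^2)+G(1,\beta)+G(\beta,1)-G(1,1)+\tfrac1{10}(\beta-1).$$
We now fix $\sigma$ so that $36\pi C_1\sqrt\sigma\le\frac14$. This ensures
$$|f_A^0(a_i,a_j)-A_{ij}|<\tfrac12. \tag{4.6}$$

By (4.4), a bounded number of the terms defining $\varphi_A$ are nonzero near any point of $X\times X$. The $a_i$ are unit vectors, so the first and second derivatives of $f_A^0$ are bounded independently of $n$ and $A$. Let $\Lambda\ge1$ be an absolute Lipschitz constant.

*Step 4: proof of (a) and (b).* Let
$$V(x)=5\Lambda\Big(1-\sum_i\langle a_i,x\rangle\,\chi\big(3\langle a_i,x\rangle-1\big)\Big).$$
By (4.3), at most one index satisfies $\langle a_i,x\rangle\ge2/3$. So $V$ has bounded first and second derivatives on $X$, and $V(a_i)=0$. If no index satisfies this inequality, then $V(x)=5\Lambda\ge2\Lambda d(x)$. If $i$ does, then
$$V(x)\ge5\Lambda(1-\langle a_i,x\rangle)\ge5\Lambda(1-\tau)(1-\lambda_i)\ge2\Lambda\|x-a_i\|,$$
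because $\|x-a_i\|\le2(1-\lambda_i)$.

Let $f_A(x,y)=f_A^0(x,y)+V(y)-V(x)$ and $I(x)=\{i:|\langle a_i,x\rangle|\ge\sigma/2\}$. By (4.3), $|I(x)|\le3/\sigma$. If $i\notin I(x)\cup I(y)$, then $\|\zeta_i\|<\sigma$, so $P$ and $Q$ vanish near $\zeta_i$. The family is therefore $\lceil3/\sigma\rceil$-local.

Suppose that $A$ has winner $v$. By (4.6) and Lemma 4.2, $a_v$ is a solution, and every $\frac12$-solution $x$ satisfies $\|x-a_v\|\le\frac12$. Then $\langle a_v,x\rangle\ge\frac12$, so $v\in I(x)$. Since $N$ is exponential in $n$, Lemma 4.1 proves (a) and (b).

*Step 5: proof of (c).* We use another family on the same polytope. Choose a smooth function $\psi$ with $\psi=0$ on $(-\infty,\frac1{10}]$, $\psi(1)=\frac32$ and $0\le\psi'\le\frac95$. For $v\in[N]$, let
$$\omega_v(y)=\big(\tfrac1{100}+\|y\|^2-\langle a_v,y\rangle^2\big)^{1/2},$$
$$f_v^0(x,y)=\langle x,y-x\rangle+\psi(\langle a_v,x\rangle)\big(\omega_v(y)-\omega_v(x)\big).$$
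The gradient of $\omega_v$ is orthogonal to $a_v$ and has norm at most one. Hence
$$D_\xi f_v^0=\|\xi\|^2+\psi'(\langle a_v,x\rangle)\,\langle a_v,\xi\rangle\,\langle\nabla\omega_v(y),\xi\rangle\ge\Big(1-\frac95\cdot\frac12\Big)\|\xi\|^2=\tfrac1{10}\|\xi\|^2.$$
The first and second derivatives are again bounded by absolute constants. For $j\ne v$,
$$f_v^0(a_v,a_j)\ge-1-\tau+\tfrac32\cdot\tfrac9{10}>0,\qquad f_v^0(a_j,a_v)\le\tau-1<-\tfrac12.$$
Add $V(y)-V(x)$, enlarging $\Lambda$ if necessary. By Lemma 4.2, $a_v$ is a solution, and every $\frac12$-solution satisfies $\langle a_v,x\rangle\ge\frac12$.

Fix the random bits of a section method and run it on the reference bifunction $\langle x,y-x\rangle+V(y)-V(x)$. By (4.3), each of its $T+1$ points, including the output, satisfies $\langle a_v,x\rangle\ge\frac1{10}$ for at most $12$ indices $v$. For every other $v$, the method receives the same answers on the $v$-th instance and fails. Its success probability for uniform $v$ is thus at most $12(T+1)/N$. $\square$

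## 5 Quasi-Equilibrium Problems

Let $H$ be a compact subset of a ball of radius $R$, let $g:H\times H\to\mathbb{R}^m$ be continuous, and consider (QEP) with
$$K(x)=\{y\in H:g(x,y)\le0\}.$$
We assume that the feasible set $X=\{x\in H:g(x,x)\le0\}$ is nonempty.

The subproblems in [4, Section 5] are EPs on $H$ whose bifunction is $f$ plus a penalty term. Suppose that the data are Lipschitz, $f$ is strongly monotone and the penalty term is monotone. Then Theorem 3.2 applies to each subproblem, and it gives an approximate global solution or proves that the subproblem has no solution. In the next two cases, Algorithm 1 can be applied to the QEP directly.

### 5.1 Pseudomonotone infeasibility measures

The measure of infeasibility introduced in [4] is
$$\Psi(x,y)=\tfrac12\big(\|g_+(x,y)\|^2-\|g_+(x,x)\|^2\big).$$
Its monotonicity is condition (5.5) of [4] with zero multiplier estimates.

**Corollary 5.1.** *Suppose that $f$ is $\ell$-Lipschitz and $\gamma$-strongly pseudomonotone on $H$, and that $\Psi$ is pseudomonotone on $H$. If (QEP) has a solution $x^*$, then the method of Theorem 3.2 on $X$ returns a feasible point within distance $\epsilon$ of $x^*$, at the cost stated there.*

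*Proof.* For $x,y\in X$ we have $\Psi(y,x)\ge0$. Hence $\Psi(x,y)\le0$, that is, $y\in K(x)$. Thus $X\subseteq K(x^*)$, and $x^*$ is a $\gamma$-dominant solution of (EP) on $X$. $\square$

No constraint qualification is used, and $x^*$ need not have Lagrange multipliers.

### 5.2 Constraints that move through few parameters

We now drop every monotonicity requirement on the constraints.

**Assumption 5.1.** *The bifunction $f$ is $\gamma$-strongly monotone on $H$, and $f$ and $g$ are Lipschitz. There is a map $b:H\to\mathbb{R}^d$ with $\|b\|\le B$ such that*
$$\|g(x,y)-g(x',y)\|\le\|b(x)-b(x')\|,\quad\forall\,x,x',y\in H.$$

Constraints $g(x,y)=q(y)-b(x)$ have this form with $d=m$. The function $q$ need not be convex, and $b$ need not vary slowly.

For $\rho>0$, let $L_\rho(x,y)=f(x,y)+\rho\|g_+(x,y)\|$. Call a solution $x^*$ *$\rho$-exact* if $L_\rho(x^*,\cdot)\ge0$ on $H$. For example, suppose that $\operatorname{dist}(y,K(x^*))\le c\|g_+(x^*,y)\|$ on $H$. Then $x^*$ is $\rho$-exact once $\rho$ is at least $c$ times the Lipschitz constant of $f$.

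**Theorem 5.1.** *Let Assumption 5.1 hold, let $\ell$ be a Lipschitz constant of $L_\rho$ on $H$, and let $0<\epsilon\le R$. With an expected number of*
$$O\Big(\Big(1+\frac{72\rho B}{\gamma\epsilon^2}\Big)^d\,n\log\Big(\frac{2R}\epsilon+\frac{\ell R}{\gamma\epsilon^2}\Big)\Big)$$
*global minimizations, one obtains a finite set $Y\subseteq X$ such that:*

(a) *every $x\in Y$ satisfies $f(x,y)\ge-\ell\epsilon$ for all $y\in K(x)$;*

(b) *every $\rho$-exact solution of (QEP) is within distance $\epsilon$ of $Y$.*

*Proof.* Run Algorithm 1 on $X$ with $L=L_\rho$, $r=\epsilon/3$ and $\eta=\gamma r^2/12$. For $x,y\in X$ we have $g(y,y)\le0$, and so $\|g_+(x,y)\|\le\|b(x)-b(y)\|$. If $x$ and $y$ are tied, then
$$-\tfrac12\gamma r^2\le L_\rho(x,y)+L_\rho(y,x)\le-\gamma r^2+2\rho\|b(x)-b(y)\|.$$
Thus $\|b(x)-b(y)\|\ge\gamma\epsilon^2/(36\rho)$. Comparing volumes in $\mathbb{R}^d$ gives
$$\alpha\le\Big(1+\frac{72\rho B}{\gamma\epsilon^2}\Big)^d.$$

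For each point $y^j$, minimize $L_\rho(y^j,\cdot)$ over $H$, and put $y^j$ in $Y$ if the minimum is at least $-\ell\epsilon$. Since $L_\rho(x,\cdot)=f(x,\cdot)$ on $K(x)$, (a) holds. By Theorem 3.1(a), a $\rho$-exact solution is within distance $\epsilon$ of some $y^j$, and this point passes the test by Lipschitz continuity. This proves (b).

We have used $2J+1$ minimizations, and $R/\delta\le\max\{6R/\epsilon,\,216\ell R/(\gamma\epsilon^2)\}$. Theorem 3.1(b) gives the stated bound. $\square$

For fixed constants, the count is linear in $n$ and exponential only in $d$. Exponential dependence on $d$ is necessary for (b). To see this, let $H$ be the unit ball, let $f(x,y)=\langle x,y-x\rangle$, and impose $\pm(y_i-x_i)\le0$ for $i\le d$. Every point of $H$ supported on the first $d$ coordinates is a $1$-exact solution, so $|Y|\ge\epsilon^{-d}$.

## 6 Conclusion

Measured in global minimizations, Lipschitz strongly pseudomonotone equilibrium problems have randomized complexity $\Theta(n\log(1/\epsilon))$ for fixed constants, with no convexity assumption. This gives a precise sense in which strongly monotone, nonconvex Augmented Lagrangian subproblems can be solved. The cost becomes exponential in $n$ if strong monotonicity is weakened to monotonicity, if randomization is forbidden, or if only the sections $f(x,\cdot)$ are used. The last two obstructions persist for smooth, strongly $\nabla_{xy}$-monotone bifunctions.

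These results count oracle calls and do not bound running time. Each subproblem is a global optimization problem, and its solution must lie exactly in $X$. The lower bounds do not exclude faster methods for bifunctions with a known algebraic structure. We have also not determined the best power of $1/\epsilon$ in Theorem 5.1, where the bounds above leave a gap between $d$ and $2d$.
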